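\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Vs}{V^{\mathrm{stat}}}
\newcommand{\Vr}{V^{\mathrm{rob}}}

\title[A hyper-Ackermannian threshold for stochastic games]
{A hyper-Ackermannian threshold for stochastic games under translation-invariant charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a finite two-player zero-sum stochastic game, we ask what expected average payoff Player~1 can secure on all long windows of stages, when a window of length $N$ may start at any stage up to $\Phi(N)$. This is his simultaneous guarantee for a set of translation-invariant charges that grows with $\Phi$. For $\Phi\equiv1$ it is the value of the game. We prove that it equals the guarantee of stationary strategies in every finite game if and only if $\Phi$ is not bounded by a multiply recursive function. In a game with $d$ states, for all large $N$, every strategy of Player~1 can be held to the stationary guarantee, up to $O(1/N)$, on a window of length $N$ that starts by stage $F_{\omega^{d+3}}(N)$, where $(F_\alpha)$ is the fast-growing hierarchy. Conversely, for each $d\ge9$ there is a variant of the Big Match with $d$ states in which stationary strategies guarantee $0$, while Player~1 can secure $1-\varepsilon$ on all sufficiently long windows that start by stage $F_{\omega^{d-8}}(N)$. Thus, in one fixed game with nine states and two actions per player, every strategy eventually fails on a window of length $N$, but the time until this happens has no primitive recursive bound in $N$.
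\end{abstract}

\maketitle

\section{Introduction}

Neyman \cite{Ney26} asks which guarantees in a finite zero-sum stochastic game survive when the expected stage payoffs $g=(g_t)$ are aggregated by a translation-invariant charge. The theorem of Mertens and Neyman \cite{MN81} allows Player~1 to secure the value $v$, up to any $\varepsilon>0$, on all long initial segments of stages. A translation-invariant charge, however, may be concentrated on windows that are short in comparison with their starting time. Neyman shows that this matters in the Big Match \cite{BF68}. There $v=1/2$, whereas Player~1's simultaneous guarantee $\Vr$ for all translation-invariant charges is $0$, which is also the guarantee $\Vs$ of his stationary strategies. He poses the problem of comparing these quantities in general games.

The reason for the loss is that Player~2 can wait for a window on which it is cheap to give Player~1 a low payoff. We determine how long he may have to wait. Let $\bar g(t,N)$ be the average of $g$ over the window $\{t,\dots,t+N-1\}$. For a function $\Phi:\mathbb N\to\mathbb N$, put
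\[
 V^\Phi=\sup_\sigma\,\inf_\tau\,\liminf_{N\to\infty}\;
        \min_{t\le\Phi(N)}\bar g(t,N),
\]
where $\sigma$ and $\tau$ range over all strategies of Players~1 and~2. This is the simultaneous guarantee for a set $\mathcal I_\Phi$ of translation-invariant charges. For $\Phi\equiv1$ these charges are the patient valuations of \cite{Ney23}, and $V^\Phi=v$. As $\Phi$ increases, $V^\Phi$ decreases towards $\Vr$.

In the Big Match, Neyman's argument gives $V^\Phi=0$ as soon as $\Phi$ is superexponential (Remark~\ref{rem:bm}). One might expect a similar answer in general, since the asymptotic theory of finite stochastic games is governed by Puiseux series \cite{BK76}. The answer is instead given by the fast-growing functions $F_\alpha$, $\alpha<\omega^\omega$. Recall that $F_2$ is exponential, $F_3$ is a tower function, and $F_\omega$ is a version of the Ackermann function.

Our example is the \emph{Big Match with $M$ lives}. The action pair that absorbs at payoff $0$ in the Big Match now costs Player~1 only one life, and the action pair that pays him $1$ without absorption restores all his lives. Theorem~\ref{thm:lives} shows that with $M=m+6$ lives, $m\ge1$,
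\[
 \Vs=0\qquad\text{and}\qquad V^\Phi=1\quad\text{for }\Phi=F_{\omega^m}.
\]
With seven lives, Player~1 therefore obtains almost the maximal payoff even on windows whose length grows like the inverse Ackermann function of their starting time.

Theorem~\ref{thm:deadline} shows that this example is extremal, up to an additive constant in the exponent of $\omega$. In every finite game with $d$ states there is a constant $C$ with the following property. For every $N\ge C$ and every strategy of Player~1, Player~2 has a reply under which
\[
 \bar g(t,N)\le\Vs+\frac CN
 \qquad\text{for some }t\le F_{\omega^{d+3}}(N).
\]
The two theorems yield an exact threshold, Theorem~\ref{thm:threshold}: the equality $V^\Phi=\Vs$ holds in all finite games if and only if $\Phi$ is not bounded by a multiply recursive function. A qualitative consequence is that $\Vr=\Vs$ in every finite game.

Stationary strategies have been compared with several restricted classes of strategies under the limiting-average payoff. Flesch, Thuijsman and Vrieze show that they do as well as strategies with finite recall \cite{FTV01}, but may do worse than Markov strategies \cite{FTV99}. Chatterjee and Ibsen-Jensen \cite{CI15} show that they do as well as finite-memory strategies for the purpose of approaching the largest possible payoff. Here the strategies are unrestricted and the evaluation is more demanding. Ziliotto \cite{Zil16} showed that uniform optimality can fail for nonmonotone weights. Window objectives, evaluated along each play, were studied in deterministic games by Chatterjee, Doyen, Randour and Raskin \cite{CDRR15}. They found that, with vector payoffs, the necessary window length can be a non-primitive recursive function of the size of the game. In our example the payoff is a scalar and the game is fixed.

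\section{Windows, charges and fast-growing functions}

\paragraph{Games.}
A finite game has a finite set $\mathcal S$ of states, finite action sets $A(s)$ and $J(s)$, payoffs $r(s,a,j)$, and transition probabilities $p(\cdot\mid s,a,j)$. Payoffs are normalized to lie in $[0,1]$, Player~1 maximizes, and both players observe all past states and actions. We extend $r$ and $p$ bilinearly to mixed actions, and for a function $z$ on $\mathcal S$ we write
\[
 Pz(s,x,y)=\sum_{s'}p(s'\mid s,x,y)z(s').
\]
Given an initial state and strategies $\sigma$ and $\tau$, let $s_t$ be the state and $g_t$ the expected payoff at stage $t$.

A stationary strategy $x$ of Player~1 leaves Player~2 with a Markov decision process. Denote its limiting-average value by $w(x)\in[0,1]^{\mathcal S}$, and put $\Vs(s)=\sup_xw(x)(s)$.

\paragraph{Charges defined by windows.}
We identify a charge on $\mathbb N$, that is, a finitely additive probability, with the positive linear functional that it induces on bounded sequences. It is translation-invariant if it takes the same value on $(g_t)$ and on $(g_{t+1})$ for every bounded $g$. For $\Phi:\mathbb N\to\mathbb N$, let
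\[
 \Lambda_\Phi(g)=\liminf_{N\to\infty}\;\min_{t\le\Phi(N)}\bar g(t,N),
\]
and let $\mathcal I_\Phi$ be the set of charges $\mu$ such that $\mu(g)\ge\Lambda_\Phi(g)$ for every bounded $g$.

\begin{lemma}\label{lem:charges}
Every charge in $\mathcal I_\Phi$ is translation-invariant, and $\min_{\mu\in\mathcal I_\Phi}\mu(g)=\Lambda_\Phi(g)$ for every bounded $g$.
\end{lemma}

\begin{proof}
The functional $\Lambda_\Phi$ vanishes on the two sequences $\pm(g_t-g_{t+1})$, which gives the first assertion. For the second, choose $N_k\to\infty$ and $t_k\le\Phi(N_k)$ with $\bar g(t_k,N_k)\to\Lambda_\Phi(g)$. The limit of the averages over these windows along a nonprincipal ultrafilter belongs to $\mathcal I_\Phi$ and attains the minimum; see \cite[Lemma~2]{Ney26}.
\end{proof}

Hence $V^\Phi=\sup_\sigma\inf_\tau\min_{\mu\in\mathcal I_\Phi}\mu(g)$. The robust guarantee $\Vr$ is defined in the same way, with all translation-invariant charges in place of $\mathcal I_\Phi$. At every initial state,
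\begin{equation}\label{eq:chain}
 \Vs\le\Vr\le V^\Phi\le v.
\end{equation}
The first inequality is in \cite[Section~6]{Ney26}, the second follows from Lemma~\ref{lem:charges}, and the third follows from \cite{MN81}.

\paragraph{Fast-growing functions.}
An ordinal $\alpha<\omega^\omega$ is a finite sum $\omega^{i_1}+\dots+\omega^{i_k}$ with integers $i_1\ge\dots\ge i_k\ge0$; the empty sum is $0$. Whenever we write $\gamma+\omega^i$, all exponents in $\gamma$ are at least $i$. Superscripts on functions denote iteration. Define
\begin{equation}\label{eq:F}
\begin{gathered}
 F_0(n)=n+1,\qquad F_{\gamma+1}(n)=F_\gamma^{\,n+1}(n),\\
 F_{\gamma+\omega^{i+1}}(n)=F_{\gamma+\omega^i(n+1)}(n).
\end{gathered}
\end{equation}
We use the following classical facts; see \cite{LW70} or \cite[Section~2]{Sch16}. Each $F_\alpha$ is strictly increasing and satisfies $F_\alpha(n)>n$. Every primitive recursive function is eventually bounded by $F_\omega$. Each $F_\alpha$ with $\alpha<\omega^\omega$ is multiply recursive, and every multiply recursive function is eventually bounded by some $F_{\omega^m}$ with $m\ge1$. The \emph{hyper-Ackermann} function $F_{\omega^\omega}(n)=F_{\omega^{n+1}}(n)$ is not bounded by any multiply recursive function.

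Note that $F_1(n)=2n+1$ and $F_{\gamma+2}(n)\ge F_2(n)\ge2^n$. Applying the last rule in \eqref{eq:F} $m$ times gives $F_{\omega^m}(n)\ge2^n$ for $m,n\ge1$.

\section{The Big Match with several lives}

The game $\Gamma_M$ has nonabsorbing states $1,\dots,M$, which count the lives of Player~1, and absorbing states $0^*$ and $1^*$ with payoffs $0$ and $1$. In state $i$ the payoff and the next state are
\[
\begin{array}{c|cc}
  & L & R \\ \hline
T & (0,\ i) & (1,\ M) \\
B & (1,\ 1^{*}) & (0,\ i-1)
\end{array}
\]
where state $0$ means $0^*$. Player~1 chooses the row, and the initial state is $M$. The game $\Gamma_1$ is the Big Match. The ladder of states resembles the Purgatory game of Hansen, Kouck\'y and Miltersen \cite{HKM09}.

\begin{theorem}\label{thm:lives}
Let $m\ge1$ and $M=m+6$. In $\Gamma_M$ we have $\Vs(M)=0$. Nevertheless, for every $\varepsilon>0$ there are a strategy $\sigma$ of Player~1 and an integer $N_0$ such that, against every strategy of Player~2,
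\[
 \bar g(t,N)\ge1-\varepsilon
 \qquad\text{whenever }N\ge N_0\text{ and }t\le F_{\omega^m}(N).
\]
\end{theorem}

The idea is as follows. Player~1 can recover lost lives at a small risk if he is willing to do so slowly, and a clock tells him how slow he must be. Whenever Player~2 plays $L$, he risks absorption at $1^*$. This compensates Player~1 for recovering faster, so the clock is set back. To keep Player~1 below $M$ lives with substantial probability at a given stage, Player~2 has to pile up many unfinished slow recoveries. But each of them sets the clock back, so their number is bounded by the number of times that a decreasing operation can be iterated. This iteration produces the fast-growing hierarchy.

\begin{proof}
\noindent\textbf{Step 0: Stationary strategies.}
Against a stationary strategy, let Player~2 play $L$ in the states where $B$ has probability zero, and $R$ in all other states. Then $1^*$ is never reached. From every nonabsorbing state there is a positive probability of reaching, within $M$ stages, either $0^*$ or a state where $(T,L)$ is played forever. Hence the limiting-average payoff is $0$.

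\medskip
\noindent\textbf{Step 1: The strategy.}
Fix an integer $\kappa$ with $2^\kappa\ge4(M+1)$. Choose an integer $n_0$ so large that $2^{n_0-\kappa}\ge m+1$ and that
\begin{equation}\label{eq:n0}
 2^{1-4n_0}+2^{4\kappa+1-n_0}\le\frac\varepsilon4,
 \qquad
 \sum_{n\ge n_0}\frac{4M\,4^n+(n+1)^{m+1}}{8^n}\le\frac\varepsilon4 .
\end{equation}
In particular $8^{-n_0}\le\varepsilon/4$. Player~1 keeps an integer \emph{clock} $c_t$, with $c_1=2^{n_0}$. It follows the rule $c_{t+1}=c_t+1$, except as specified in \eqref{eq:reset} below. Every stage before absorption is either a bet or a part of an escape.

An \emph{escape} that starts at stage $t$ uses the number $c=c_t$ throughout. Player~1 privately selects one of the next $c$ stages, including the present one, uniformly at random. He plays $T$ before that stage and $B$ at that stage. If he loses a life, he repeats this with a new selection. The escape ends when the play is absorbed or returns to $M$.

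An escape lasts at most $Mc$ stages. In each repetition a life is lost only if the first $R$ coincides with the selected stage, which has conditional probability at most $1/c$. Escapes will start with at least five lives. Thus an escape ends in $0^*$ with conditional probability at most $c^{-5}$.

An \emph{excursion} starts at every stage at which the state is $M$, and it ends just before the next such stage, or at absorption. At the first stage $t$ of an excursion, Player~1 sets
\[
 b=\lceil\log_2c_t\rceil,\qquad \gamma=0,\qquad D=n_0,
\]
and bets. The number $b$ stays fixed during the excursion. For $0\le i\le m$, we call state $6+i$ \emph{level} $i$. A \emph{bet} at level $i$ has the \emph{order}
\begin{equation}\label{eq:order}
 n=\min\{k\ge D: F_{\gamma+\omega^i}(k)\ge b\},
\end{equation}
and it consists of playing $B$ with probability $8^{-n}$. The outcomes $(T,R)$ and $(B,L)$ end the excursion. The other two outcomes are treated as follows.
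\begin{enumerate}
\item After $(T,L)$ the bet is called \emph{paid}. The ordinal $\gamma$ is replaced by $\gamma+\omega^i$, and, if the bet was made at stage $t$,
\begin{equation}\label{eq:reset}
 c_{t+1}=\min\{c_t+1,\,2^{n-\kappa}\}.
\end{equation}
If $i=m$, a new excursion starts. If $i<m$ and this is the $(D+1)$st paid bet at level $i$ in the excursion, an escape starts at the next stage. Otherwise Player~1 bets again.
\item After $(B,R)$ the bet is called \emph{lost}. If $i\ge1$, then $D$ is replaced by $n$, and Player~1 bets at level $i-1$. If $i=0$, an escape starts at the next stage.
\end{enumerate}
This defines $\sigma$. The clock and the quantities $b,\gamma,D$ are functions of the public history, and $D$ never decreases during an excursion. Fix a strategy of Player~2, and write $n(t)$ for the order of a bet made at stage $t$.

\medskip
\noindent\textbf{Step 2: Absorption at $0^*$.}
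The players choose their actions independently, given the history. Therefore
\begin{equation}\label{eq:payments}
 \mathbb E\sum_t8^{-n(t)}\,
 \mathbf1_{\{\text{stage $t$ is a bet and Player 2 plays $L$}\}}\le1,
\end{equation}
because the left side is the probability of absorption at $1^*$ during a bet.

Let $\Theta(c)=\sum_{k\ge c}k^{-5}\le2c^{-4}$. At a stage that is not a paid bet, $c_t^{-5}=\Theta(c_t)-\Theta(c_{t+1})$. At a paid bet of order $n$, the left side exceeds the right side by at most
\[
 \Theta(2^{n-\kappa})\le2^{4\kappa+1-n_0}\,8^{-n}.
\]
The state $0^*$ can be reached only during an escape. Summing over the stages at which an escape may start, and using \eqref{eq:payments} and \eqref{eq:n0}, we obtain
\begin{equation}\label{eq:zero}
 \mathbb P(0^*\text{ is reached})
 \le\mathbb E\sum_tc_t^{-5}
 \le\Theta(c_1)+2^{4\kappa+1-n_0}\le\frac\varepsilon4 .
\end{equation}

\medskip
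\noindent\textbf{Step 3: The duration of a loss.}
To a bet of order $n$ at stage $t$ we assign the \emph{range}
\[
 \ell_t=
 \begin{cases}
  n+1+2^n&\text{if its level is at least }1,\\
  M(c_t+1)&\text{if its level is }0.
 \end{cases}
\]
Fix a stage $t^*$. Call the bet \emph{open} if $t<t^*\le t+\ell_t$, whatever its outcome. We claim that if $s_{t^*}\in\{1,\dots,M-1\}$, then the last bet lost before $t^*$ is open.

If that bet has level $0$, the claim follows from the bound on the duration of an escape. Suppose that it has level $i\ge1$ and order $n$, and let $\gamma$ be the ordinal at the time of that bet. It is followed by at most $n+1$ bets at level $i-1$, all made with $D=n$. By \eqref{eq:F} and \eqref{eq:order},
\[
 F_{\gamma+\omega^{i-1}(n+1)}(n)=F_{\gamma+\omega^i}(n)\ge b,
\]
so the $(n+1)$st of these bets has order $n$. If it is paid, the ensuing escape lasts at most $M2^{n-\kappa}\le2^n$ stages. This proves the claim.

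Whether stage $t$ is an open bet is determined before the actions at stage $t$ are chosen. Hence
\begin{equation}\label{eq:down}
 \mathbb P\bigl(s_{t^*}\in\{1,\dots,M-1\}\bigr)
 \le\mathbb E\sum_{\text{open bets }t}8^{-n(t)}.
\end{equation}

\medskip
\noindent\textbf{Step 4: Counting the open bets.}
We bound the sum in \eqref{eq:down} along every play. Fix $n\ge n_0$. Call a bet of order $n$ \emph{short} if its range is at most $4M\,4^n$, and \emph{long} otherwise. At most $4M\,4^n$ short bets of order $n$ are open.

Every bet at a level $i\ge1$ is short. A bet at level $0$ with $\gamma=0$ is made $m$ stages after the start of its excursion, and it satisfies $b\le F_1(n)=2n+1$. Thus $c_t+1\le2^b+m+1\le4\cdot4^n$, and this bet is short as well.

Consider now a long bet of order $n$, made at stage $t$. It has level $0$ and $\gamma>0$. Let $n'$ be the order of the last paid bet that precedes it in the same excursion. By \eqref{eq:order},
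\[
 n'=\min\{k\ge D':F_\gamma(k)\ge b\}
 \quad\text{for some }D'\le n.
\]
Between the two bets there are only lost bets, at most $m$ of them. Therefore \eqref{eq:reset} gives
\[
 c_t+1\le2^{n'-\kappa}+m+1\le2^{n'-\kappa+1}.
\]
Since the bet is long, $n'>n$. The minimality of $n'$ then yields
\begin{equation}\label{eq:minimal}
 F_\gamma(n)\le F_\gamma(n'-1)<b.
\end{equation}
At the stages from $t$ to $t+\ell_t$, the clock is at most $(M+1)(c_t+1)\le2^{n'-1}$. So the parameter $b'$ of any excursion that starts at one of these stages is at most $n'-1$, and
\begin{equation}\label{eq:descent}
 F_\gamma(b')<b.
\end{equation}

Suppose that $l$ open long bets have the same order $n$ and the same ordinal $\gamma$. They belong to different excursions, because $\gamma$ increases from one bet at level $0$ to the next within an excursion. Let $b_1,\dots,b_l$ be the parameters of these excursions, in order of time. All these bets are open, so each of these excursions after the first starts within the range of the preceding bet. By \eqref{eq:minimal}, \eqref{eq:descent} and \eqref{eq:order},
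\[
 F_\gamma^{\,l}(n)<b_1\le F_{\gamma+1}(n)=F_\gamma^{\,n+1}(n).
\]
Hence $l\le n$.

At a bet of order $n$ at level $0$, the coefficient of $\omega^i$ in $\gamma$, for $0\le i<m$, is the number of bets paid so far at level $i$ in the excursion. No escape has started, so this number is at most $D\le n$. There are thus at most $(n+1)^m$ possible ordinals $\gamma$, and at most $(n+1)^{m+1}$ open long bets of order $n$. By \eqref{eq:n0} and \eqref{eq:down},
\begin{equation}\label{eq:down2}
 \mathbb P\bigl(s_{t^*}\in\{1,\dots,M-1\}\bigr)\le\frac\varepsilon4
 \qquad\text{for every }t^*.
\end{equation}

\medskip
\noindent\textbf{Step 5: The payoff on a window.}
Call a paid bet in state $M$ a \emph{miss}. In state $M$, the payoff is $1$ unless there is a miss or Player~1 plays $B$, and the latter has conditional probability at most $\varepsilon/4$. In view of \eqref{eq:zero} and \eqref{eq:down2}, it suffices to show the following: if $N$ is large and $t\le F_{\omega^m}(N)$, the expected number of misses in the window $\{t,\dots,t+N-1\}$ is at most $\varepsilon N/4$.

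A bet in state $M$ with clock $c$ has order
\[
 \nu(c)=\min\{k\ge n_0:F_{\omega^m}(k)\ge\lceil\log_2c\rceil\}.
\]
As $F_{\omega^m}(k)\ge2^k$, we have
\begin{equation}\label{eq:nu}
 2^{\nu(c)}\le\max\{2^{n_0},\,2\lceil\log_2c\rceil\}.
\end{equation}
Choose an integer $c^*\ge64/\varepsilon$ such that $2^{\nu(c)}\le c/2$ for all $c\ge c^*$.

Let $N\ge2^{n_0}$. Throughout the window the clock is at most $2^{n_0}+t+N\le2^{F_{\omega^m}(N)}$. So the first miss in the window has order at most $N$, and for the rest of the window the clock is at most $2^N+N\le2^{N+1}$. By \eqref{eq:nu}, the second miss leaves the clock at most $3N$.

After that, the increases of the clock within the window total at most $N$, while each miss with clock at least $c^*$ decreases it by at least $c^*/2$. There are therefore at most $8N/c^*$ further misses of this kind. By \eqref{eq:payments}, the expected number of misses with clock less than $c^*$, over the entire play, is at most $8^{\nu(c^*)}$. The expected number of misses in the window is thus at most
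\[
 2+\frac{\varepsilon N}8+8^{\nu(c^*)}.
\]
This is at most $\varepsilon N/4$ from some $N_0$ on, and $N_0$ does not depend on $t$ or on the strategy of Player~2.
\end{proof}

\begin{remark}\label{rem:bm}
With one life the situation is entirely different. The proof of \cite[Proposition~9]{Ney26} selects the reply of Player~2 from a sequence of independent actions, each equal to $L$ with a small probability $\delta$. Almost surely, for all large $N$, one of the first $\lceil N\delta^{-N}\rceil$ blocks of length $N$ consists only of $L$, since the probability that none does is at most $e^{-N}$. That proof therefore gives $V^\Phi=0$ in $\Gamma_1$ whenever $N^{-1}\log\Phi(N)\to\infty$.
\end{remark}

\section{The stationary guarantee}

In this section and the next, we fix a finite game with $d$ states and write $u=\Vs$. We first convert the fact that no stationary strategy guarantees more than $u$ into a list of options for Player~2.

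We use two standard facts about the decision process that Player~2 faces against a stationary $x$; see \cite{Bla62} and \cite[Section~3]{Ney26}. He has a pure stationary optimal strategy, and $w=w(x)$ satisfies $Pw(s,x(s),j)\ge w(s)$ for all $s$ and $j$.

The first fact yields a criterion. Suppose that a function $z$ satisfies
\begin{equation}\label{eq:sub}
 Pz(s,x(s),j)\ge z(s)\qquad\text{for all }s\text{ and }j.
\end{equation}
For every pure stationary strategy of Player~2, $z$ is constant on each recurrent class of the induced Markov chain, and \eqref{eq:sub} is an equality for the actions used in that class. If the average payoff in every such class is at least this constant, then $w(x)\ge z$. Indeed, the limiting-average payoff from $s$ is then at least $\lim_t\mathbb E z(s_t)\ge z(s)$.

\begin{lemma}\label{lem:uniform}
For every $\eta>0$ there is a stationary strategy $x$ with $w(x)\ge u-\eta$ at all states.
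\end{lemma}

\begin{proof}
It suffices to combine two stationary strategies $x$ and $x'$, with $w=w(x)$ and $w'=w(x')$, into one that guarantees $z=\max\{w,w'\}$. Play $x$ on $Z=\{w\ge w'\}$ and $x'$ elsewhere. Then \eqref{eq:sub} holds. If $s\in Z$ belongs to a recurrent class, then $z(s)=w(s)\le Pw\le Pz=z(s)$ for the actions used at $s$. So every successor of $s$ lies in $Z$. Each recurrent class is therefore contained in $Z$ or disjoint from it. Its average payoff is at least $w=z$ in the first case and at least $w'=z$ in the second.
\end{proof}

\begin{lemma}\label{lem:improve}
There do not exist a nonempty set $Z\subseteq\mathcal S$, mixed actions $(x(s))_{s\in Z}$, a function $h:Z\to\mathbb R$ and a number $\beta>0$ such that, for all $s\in Z$ and $j\in J(s)$, one of the following holds at $(s,x(s),j)$:
\begin{enumerate}
\item $Pu\ge u(s)+\beta$;
\item $Pu=u(s)$, the next state lies in $Z$ with probability one, and $r+Ph\ge u(s)+h(s)+\beta$.
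\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that they exist. Choose a stationary $x'$ with $w'=w(x')\ge u-\beta/3$, and extend $x$ by $x'$ outside $Z$. Let $z=u+\beta/3$ on $Z$ and $z=w'$ elsewhere, so that $z\ge w'\ge u-\beta/3$.

Outside $Z$ we have $Pz\ge Pw'\ge z$. On $Z$, inequality \eqref{eq:sub} is strict in case~(1) and is an equality in case~(2). Hence a recurrent class that meets $Z$ is in case~(2) at each of its states in $Z$, and so it is contained in $Z$. Integrating the inequality in~(2) with respect to the invariant distribution of the class shows that its average payoff is at least $u+\beta\ge z$. A recurrent class disjoint from $Z$ has average payoff at least $w'=z$. Thus $w(x)\ge z>u$ on $Z$, contrary to the definition of $u$.
\end{proof}

The next proposition arranges the states in layers, in the spirit of the qualitative analysis in \cite{CI15}. The last part of its proof is related to the existence of easy initial states \cite{TV91}.

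\begin{proposition}\label{prop:ranks}
There are a rank function $\rho:\mathcal S\to\{1,\dots,d\}$, a function $h:\mathcal S\to\mathbb R$, and a stationary strategy $y$ of Player~2 such that, for every state $s$ and every $x\in\Delta(A(s))$, at least one of the following holds:
\begin{enumerate}
\item[(a)] some action $j$ satisfies $Pu(s,x,j)<u(s)$;
\item[(b)] some action $j$ satisfies $Pu(s,x,j)=u(s)$ and leads with positive probability to a state of rank less than $\rho(s)$;
\item[(c)] at $(s,x,y(s))$ the next state has rank $\rho(s)$ with probability one, $Pu=u(s)$, and $r+Ph\le u(s)+h(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that the ranks $1,\dots,i-1$ have been assigned, and that the set $Z$ of unranked states is nonempty. We assign rank $i$ to a nonempty subset of $Z$ and define $h$ and $y$ on that subset.

For $s\in Z$, let $X(s)$ be the set of mixed actions $x$ such that, for every $j$, either $Pu(s,x,j)>u(s)$, or $Pu(s,x,j)=u(s)$ and $p(Z\mid s,x,j)=1$. This set is convex. If $s$ receives rank $i$, every $x\notin X(s)$ satisfies (a) or (b). So if some $X(s)$ is empty, we give rank $i$ to that state alone, with arbitrary $h(s)$ and $y(s)$.

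Assume that all the sets $X(s)$ are nonempty. Let $J_0(s)$ consist of the actions $j$ with $Pu(s,x,j)=u(s)$ for all $x\in X(s)$. By averaging, there is $x^0(s)\in X(s)$ with $Pu(s,x^0(s),j)>u(s)$ for all $j\notin J_0(s)$. Lemma~\ref{lem:improve}, applied to the set $\{s\}$, shows that $J_0(s)\ne\emptyset$. If $x$ is in the closure $\overline{X(s)}$, then $Pu(s,x,j)\ge u(s)$ for all $j$; for $j\in J_0(s)$ there is equality and $p(Z\mid s,x,j)=1$.

Consider the $\lambda$-discounted game on $Z$ with payoff $r(s,x,j)-u(s)$, in which the players are restricted to $\overline{X(s)}$ and $\Delta(J_0(s))$. By the minimax theorem and the contraction principle, its Shapley equation has a solution $v_\lambda$. Put $m_\lambda=\min_Zv_\lambda$ and $h_\lambda=(v_\lambda-m_\lambda)/\lambda\ge0$. The equation becomes
\[
 m_\lambda+u(s)+h_\lambda(s)
 =\operatorname{val}\bigl[r+(1-\lambda)Ph_\lambda\bigr](s),
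\]
where the value is taken over the restricted sets. Let $x_\lambda(s)$ and $y_\lambda(s)$ be optimal mixed actions.

If $m_\lambda>0$, then $x_\lambda$ satisfies $r+Ph_\lambda\ge u(s)+h_\lambda(s)+m_\lambda$ against every $j\in J_0(s)$. For small $\theta>0$, the mixed actions $(1-\theta)x_\lambda+\theta x^0$ then contradict Lemma~\ref{lem:improve}. Hence $m_\lambda\le0$, and
\begin{equation}\label{eq:hl}
 r(s,x,y_\lambda(s))+(1-\lambda)Ph_\lambda(s,x,y_\lambda(s))
 \le u(s)+h_\lambda(s)
\end{equation}
for all $s\in Z$ and $x\in X(s)$.

Let $\lambda\to0$ along a sequence on which $y_\lambda\to y$ and $h_\lambda\to h\in[0,\infty]^Z$. Since $\min_Zh_\lambda=0$, the set $Y=\{h<\infty\}$ is nonempty. For $s\in Y$ the right side of \eqref{eq:hl} stays bounded. It follows that, for $x\in X(s)$, we have $p(Y\mid s,x,y(s))=1$ and $r+Ph\le u(s)+h(s)$ at $(s,x,y(s))$. Assign rank $i$ to the states in $Y$, and keep these values of $h$ and $y$ on $Y$. Then every $x\in X(s)$, $s\in Y$, satisfies~(c).
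\end{proof}

In particular, against every mixed action Player~2 has an action with $Pu\le u(s)$. We say that he \emph{waits} when he plays such actions.

\section{A deadline in every finite game}

\begin{theorem}\label{thm:deadline}
For every finite game with $d$ states there is a constant $C$ such that the following holds for every initial state $s$ and every strategy $\sigma$ of Player~1.
\begin{enumerate}
\item For every $N\ge C$ there are a strategy of Player~2 and a stage $t\le F_{\omega^{d+3}}(N)$ such that
\[
 \sum_{k=t}^{t+N-1}g_k\le N\,\Vs(s)+C.
\]
\item For every $\varepsilon>0$ and every infinite $I\subseteq\mathbb N$ there is a single strategy of Player~2 such that, for infinitely many $N\in I$,
\[
 \bar g(t,N)\le\Vs(s)+\varepsilon
 \qquad\text{for some }t\le F_{\omega^{d+3}}(N).
\]
\end{enumerate}
\end{theorem}

Player~2 knows $\sigma$, so he can use Proposition~\ref{prop:ranks} after every history. The difficulty is that the progress made in cases (a) and (b) may be arbitrarily small. He will therefore disregard very small probabilities in $\sigma$, at a cost that is negligible compared with the progress he then makes. He must also produce low payoffs on the same window after different histories. This leads to a recursion on the probability of the histories that remain to be treated.

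\subsection*{Two lemmas}

\begin{lemma}\label{lem:round}
There is an integer $K\ge2$, depending only on the game, with the following property. Let $H\in\mathbb N$ and $Q=K^H$. Let $q_0,\dots,q_Q$ be positive integers with $q_{l+1}\ge2KH(Kq_l)^H$, and put
\[
 \eta_l=\frac{KH}{q_{l+1}},\qquad \zeta_l=\frac1{2(Kq_l)^H}
 \qquad(0\le l<Q).
\]
For every initial state $s$ and every strategy $\sigma$ there are $l<Q$ and a strategy of Player~2 such that one of the following holds:
\begin{enumerate}
\item[(A)] $\mathbb Eu(s_{k+1})\le u(s)-\zeta_l$ for some $1\le k\le H$;
\item[(B)] $\mathbb Eu(s_{k+1})\le u(s)+\eta_l$ and $\mathbb P\bigl(\rho(s_{k+1})<\rho(s)\bigr)\ge\zeta_l$ for some $1\le k\le H$;
\item[(C)] $\mathbb Eu(s_{k+1})\le u(s)+\eta_l$ for all $k\le H$, and $\bar g(t,N)\le u(s)+\eta_l+K/N$ for every window contained in $\{1,\dots,H\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With each state $s'$ we associate the affine functions
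\[
 x\mapsto x(a)\quad(a\in A(s')),\qquad
 x\mapsto Pu(s',x,j)-u(s')\quad(j\in J(s')),
\]
which we call its \emph{forms}. They are $1$-Lipschitz for the $\ell_1$ norm. There is a constant $K_0$ with the following property. If some of the forms have absolute value at most $\theta\le1/K_0$ at a mixed action $x$, then they have a common zero $x'$ in the affine hull of the simplex with $\|x'-x\|_1\le K_0\theta$. Indeed, a given set of forms maps this affine hull onto an affine space. Either that space has positive distance from the origin, or it contains the origin and we apply a right inverse of the linear part of the map. There are only finitely many sets of forms.

We take $K\ge\max\{K_0,2\|h\|_\infty\}$, and large enough for the counting and probability estimates below.

For every history at a stage $k\le H$, evaluate the forms of its last state at the mixed action prescribed by $\sigma$. This gives fewer than $K^H=Q$ numbers. So there is $l<Q$ such that none of their absolute values lies in $(1/q_{l+1},1/q_l]$. At each of these histories, replace the mixed action by a nearby common zero of the forms whose absolute value is at most $1/q_{l+1}$. The other forms change by at most $K_0/q_{l+1}\le1/(2q_l)$. They keep their signs and have absolute value at least $1/(2q_l)$. In particular, the new points are mixed actions. They define a strategy $\sigma'$ for the first $H$ stages. Against any fixed strategy of Player~2, the distributions of the play up to $s_{H+1}$ under $\sigma$ and $\sigma'$ are within $\eta_l$ in total variation. Note also that $\eta_l\le\zeta_l$.

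Let Player~2 play $y$ against $\sigma'$. Suppose first that condition (c) of Proposition~\ref{prop:ranks} holds at all histories of positive probability in the first $H$ stages. Then $\mathbb Eu(s_k)=u(s)$ for $k\le H+1$, and
\[
 g_k\le u(s)+\mathbb Eh(s_k)-\mathbb Eh(s_{k+1})\qquad(k\le H).
\]
Summing over a window and passing from $\sigma'$ to $\sigma$ gives~(C).

Otherwise, let $k\le H$ be the first stage at which (c) fails at some history of positive probability, and fix such a history. Then $\rho(s_k)=\rho(s)$ almost surely, and $\mathbb Eu(s_k)=u(s)$. The positive probabilities in $y$ and $p$ are bounded below by a constant of the game. So the fixed history has probability at least $(Kq_l)^{-(k-1)}$.

Modify the strategy of Player~2 at stage $k$. After the fixed history he plays the action given by (a) or (b), and after all other histories he waits against $\sigma'$. In case (a),
\[
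 \mathbb Eu(s_{k+1})\le u(s)-(Kq_l)^{-k}\le u(s)-2\zeta_l.
\]
In case (b), $\mathbb Eu(s_{k+1})\le u(s)$, and the rank decreases with probability at least $(Kq_l)^{-k}\ge2\zeta_l$. Passing from $\sigma'$ to $\sigma$ gives (A) or (B).
\end{proof}

The second lemma solves the recursion. Let $\mathcal T:(-\infty,1]\to\mathbb N\cup\{\infty\}$ be nondecreasing. For $\xi\le1$ define
\begin{equation}\label{eq:f}
 f_{\xi,0}(n)=\max\bigl\{n+1,\ \mathcal T(\xi-1/n)\bigr\},
 \qquad
 f_{\xi,i+1}(n)=f_{\xi,i}^{\,n+1}(n),
\end{equation}
with the convention that these functions map $\infty$ to $\infty$. The value $f_{\xi,i}(n)$ is nondecreasing in $n$ and in $i$, and it is at least $F_i(n)$.

\begin{lemma}\label{lem:ordinal}
Let $N\ge\mathcal T(0)$ and $i\ge0$ be integers. If $\mathcal T(\xi)\le f_{\xi,i}(N)$ for all $\xi\le1$, then $\mathcal T(1)\le F_{\omega^i}(N)$.
\end{lemma}

\begin{proof}
For $\alpha=\omega^{i_1}+\dots+\omega^{i_k}$ with $i_1\ge\dots\ge i_k$, let $G_{\xi,\alpha}=f_{\xi,i_1}\circ\dots\circ f_{\xi,i_k}$, and let $G_{\xi,0}$ be the identity. These are the Hardy functions based on $f_{\xi,0}$. They are nondecreasing, and
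\[
 G_{\xi,\alpha+1}(n)=G_{\xi,\alpha}\bigl(f_{\xi,0}(n)\bigr),
 \qquad
 G_{\xi,\gamma+\omega^{j+1}}(n)=G_{\xi,\gamma+\omega^j(n+1)}(n).
\]
We prove the following statement by induction on $\alpha$: for every $\bar\xi\le1$ and every integer $n\ge\mathcal T(0)$,
\[
 \mathcal T(\xi)\le G_{\xi,\alpha}(n)\ \text{ for all }\xi\le\bar\xi
 \quad\Longrightarrow\quad
 \mathcal T(\bar\xi)\le F_\alpha(n).
\]
The lemma is the case $\alpha=\omega^i$, $\bar\xi=1$.

The case $\alpha=0$ is immediate. The case $\gamma+\omega^{j+1}$, for a given $n$, coincides with the case $\gamma+\omega^j(n+1)$.

Assume the hypothesis for $\alpha+1$. For $0\le k\le n$ put
\[
 \xi_k=\min\{\bar\xi,k/n\},\qquad n_k=F_\alpha^{\,k+1}(n)\ge n+1.
\]
We show that $\mathcal T(\xi_k)\le n_k$. This holds for $k=0$, since $\xi_0\le0$. Suppose that it holds for some $k<n$, and let $\xi\le\xi_{k+1}$. Then $\xi-1/n\le\xi_k$, so $f_{\xi,0}(n)\le n_k$, and therefore
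\[
 \mathcal T(\xi)\le G_{\xi,\alpha+1}(n)\le G_{\xi,\alpha}(n_k).
\]
The statement for $\alpha$ gives $\mathcal T(\xi_{k+1})\le F_\alpha(n_k)=n_{k+1}$. Finally, $\xi_n=\bar\xi$ and $n_n=F_{\alpha+1}(n)$.
\end{proof}

\subsection*{Proof of the theorem}

\begin{proof}
Let $K$ be given by Lemma~\ref{lem:round}. Choose an integer $C\ge K+2$ such that
\begin{equation}\label{eq:C}
 2^{2^H}\ge4H^2K^H\qquad\text{for all }H\ge C.
\end{equation}
Fix $N\ge C$.

\medskip
\noindent\emph{Positions.}
A \emph{position} is a finitely supported nonnegative measure $\pi$, of total mass $|\pi|\le1$, on pairs $(s,\sigma)$ consisting of a state and a strategy of Player~1. A \emph{reply} assigns a strategy of Player~2 to each pair in the support. The payoffs $g_t$ under a reply are integrated with respect to $\pi$, without normalization.

After $k$ stages a reply produces a position $\pi_k$ of the same mass, namely the distribution of the current state and the continuation strategy of Player~1. This pair is determined by the initial pair and the public history, so replies can be concatenated. Put $U(\pi)=\int u(s)\,d\pi\in[0,1]$.

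A reply \emph{settles} $\pi$ at stage $e\ge N$ with error $\theta$ if
\[
 U(\pi_e)\le U(\pi)+\theta
 \qquad\text{and}\qquad
 \bar g(e-N+1,N)\le U(\pi)+\frac{K|\pi|}N+\theta.
\]
Two properties follow from the definition. If two positions with disjoint supports are settled at the same stage, then so is their sum, and the errors add up. If $\pi_k$ can be settled at stage $e$ with error $\theta$, then $\pi$ can be settled at stage $k+e$ with error $\theta+U(\pi_k)-U(\pi)$.

For $\xi\le1$, let $\mathcal T(\xi)$ be the least element of $\{N,N+1,\dots,\infty\}$ such that every position $\pi$ with $|\pi|\le\xi$ can be settled at some stage $e\le\mathcal T(\xi)$ with error $(1+|\pi|)/N$. If there is no such element, put $\mathcal T(\xi)=\infty$. The function $\mathcal T$ is nondecreasing. A position of mass at most $1/N$ is settled at stage $N$ with error $1/N$ by waiting. Hence $\mathcal T(\xi)=N$ for $\xi\le1/N$. Our aim is to prove that
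\begin{equation}\label{eq:recursion}
 \mathcal T(\xi)\le f_{\xi,d+3}(N)\qquad\text{for every }\xi\le1.
\end{equation}

\medskip
\noindent\emph{Good positions.}
Fix $\xi$, and write $f_i$ for $f_{\xi,i}$. For $q\in\mathbb N$, call a position $\pi$ \emph{$q$-good} if there is a reply such that either
\begin{enumerate}
\item[(i)] $U(\pi_k)\le U(\pi)-1/q$ for some $k\le q$; or
\item[(ii)] the reply settles $\pi$ at a stage $e\le q$ with error $(1+|\pi|)/N-1/q$.
\end{enumerate}
A $q$-good position is $q'$-good for every $q'\ge q$. Moreover, by concatenation,
\begin{equation}\label{eq:prefix}
 \pi_k\text{ is $q$-good},\quad k\le q,\quad
 U(\pi_k)\le U(\pi)+\frac1{2q}
 \quad\Longrightarrow\quad \pi\text{ is $2q$-good}.
\end{equation}

We prove the following claim by induction on $i\in\{0,\dots,d\}$.
\begin{quote}
Let $n\ge N$ and suppose that $f_{i+2}^2(n)$ is finite. If $|\pi|\le\xi$ and $\pi$ gives mass at least $1/n$ to the states of rank at most $i$, then $\pi$ is $f_{i+2}^2(n)$-good.
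\end{quote}
No state has rank $0$, so the claim is vacuous for $i=0$. Let $i\ge1$.

\medskip
\noindent\emph{Choice of the scales.}
Put $\psi=f_{i+1}$. Then $\psi\ge f_0$, $\psi(k)\ge2^k$, and $f_{i+2}(k)=\psi^{k+1}(k)$. Define
\[
 H=f_0(2n),\qquad Q=K^H,\qquad q_0=\psi^4(n),\qquad q_{l+1}=\psi^5(q_l).
\]
Since $2n<H\le\psi^2(n)$, inequality \eqref{eq:C} gives $q_0\ge2^{2^H}\ge8nHQ$. Consequently
\[
 q_Q=\psi^{5Q}(q_0)\le f_{i+2}(q_0)\le f_{i+2}^2(n).
\]
So all these numbers are finite, and it suffices to show that $\pi$ is $q_Q$-good.

For $l<Q$ put $n_l=8nHQ(Kq_l)^H$ and $z_l=\psi^4(q_l)$. Each of the numbers $8nHQ$, $K$ and $H$ is at most $q_l$, and $q_l\ge8$. Hence
\[
 n_l\le q_l^{\,2q_l+1}\le2^{2^{q_l}}\le\psi^2(q_l).
\]
It follows that
\begin{equation}\label{eq:scales}
 n_l\le\psi^2(n_l)\le z_l,
 \qquad
 q_{l+1}\ge2^{z_l}\ge2z_l^2\ge2KHz_l.
\end{equation}
Thus Lemma~\ref{lem:round} applies, with $\eta_l\le1/(2z_l)$. Apply it to every pair $(s,\sigma)$ in the support of $\pi$ with $\rho(s)\le i$, and fix one of its conclusions for each such pair.

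\medskip
\noindent\emph{First case: the pairs with conclusion \textup{(C)} have mass at least $1/(2n)$.}
Let $\pi'$ be the restriction of $\pi$ to these pairs, and let $\pi''=\pi-\pi'$. Then $|\pi''|\le\xi-1/(2n)$. By \eqref{eq:f}, $\pi''$ can be settled at some stage $e\le H$ with error $(1+|\pi''|)/N$. By~(C), $\pi'$ is settled at the same stage $e$ with error $\max_l\eta_l\le1/q_0$. As $q_0\ge4nN$, the total error is at most
\[
 \frac{1+|\pi|}N-\frac1{2nN}+\frac1{q_0}
 \le\frac{1+|\pi|}N-\frac1{q_0}.
\]
Hence $\pi$ is $q_0$-good.

\medskip
\noindent\emph{Second case: the pairs with conclusion \textup{(A)} or \textup{(B)} have mass at least $1/(2n)$.}
Among these pairs, a set of mass at least $1/(4nHQ)$ shares the same conclusion and the same values of $k$ and $l$. Player~2 uses the strategies of Lemma~\ref{lem:round} on this set, and he waits on all other pairs. Note that $\zeta_l/(4nHQ)=1/n_l$.

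If the common conclusion is (A), then $U(\pi_k)\le U(\pi)-1/n_l$, so $\pi$ is $n_l$-good. If it is (B), then $U(\pi_k)\le U(\pi)+1/(2z_l)$, and $\pi_k$ gives mass at least $1/n_l$ to the states of rank at most $i-1$. By the induction hypothesis, $\pi_k$ is $\psi^2(n_l)$-good, and hence $z_l$-good. By \eqref{eq:prefix}, $\pi$ is $2z_l$-good. In both cases \eqref{eq:scales} shows that $\pi$ is $q_Q$-good. This proves the claim.

\medskip
\noindent\emph{The recursion.}
To prove \eqref{eq:recursion}, we may assume that its right side is finite. Let $q=f_{d+2}^2(N)$. By the claim with $i=d$ and $n=N$, every position with mass in $[1/N,\xi]$ is $q$-good. Starting from such a position, use alternative~(i) repeatedly until a position satisfying~(ii) is reached. Since $0\le U\le1$, alternative~(i) is used at most $q$ times. It only decreases $U$, so the original position $\pi$ is settled with error $(1+|\pi|)/N$ by stage
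\[
 q(q+1)\le2^q\le f_{d+2}^3(N)\le f_{d+3}(N).
\]
This proves \eqref{eq:recursion}. Lemma~\ref{lem:ordinal} now gives $\mathcal T(1)\le F_{\omega^{d+3}}(N)$.

\medskip
\noindent\emph{Conclusion.}
We have shown that, for every $N\ge C$, every position of mass one can be settled with error $2/N$ at a stage $e\le F_{\omega^{d+3}}(N)$. For the unit mass at $(s,\sigma)$, this gives part~(1).

For part~(2), start from the same position and settle successively with window lengths $N_1,N_2,\dots$, each time starting from the position left by the preceding phase. Let $e_k\le F_{\omega^{d+3}}(N_k)$ be the duration of phase $k$. Choose $N_k\in I$ so that
\[
 N_k\ge C,\qquad N_k>e_1+\dots+e_{k-1},\qquad C/N_k\le2^{-k}\varepsilon.
\]
The last $N_k$ stages of phase $k$ have average expected payoff at most
\[
 u(s)+\sum_{j<k}\frac2{N_j}+\frac{K+2}{N_k}\le u(s)+\varepsilon.
\]
They start at stage $e_1+\dots+e_k-N_k+1\le e_k\le F_{\omega^{d+3}}(N_k)$.
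\end{proof}

\section{The threshold}

\begin{theorem}\label{thm:threshold}
Let $\Phi:\mathbb N\to\mathbb N$.
\begin{enumerate}
\item If $\Phi$ is not bounded by any multiply recursive function, then $V^\Phi=\Vr=\Vs$ at every state of every finite game.
\item If $\Phi$ is bounded by a multiply recursive function, then for some $M$ the initial state of $\Gamma_M$ satisfies $\Vs=\Vr=0$ and $V^\Phi=v=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Consider a game with $d$ states. The set $I=\{N:\Phi(N)\ge F_{\omega^{d+3}}(N)\}$ is infinite. Theorem~\ref{thm:deadline}(2) gives $V^\Phi\le\Vs$, and \eqref{eq:chain} gives the equalities.

(2) Part~(1), applied to $F_{\omega^\omega}$, shows that $\Vr=\Vs$ in every finite game. Choose $m\ge1$ with $\Phi(N)\le F_{\omega^m}(N)$ for all large $N$, and apply Theorem~\ref{thm:lives} and \eqref{eq:chain} to $\Gamma_{m+6}$.
\end{proof}

\begin{remark}
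The results have a finite form that involves no charges. Let $t_M(N)$ be the least $t^*$ with the following property in $\Gamma_M$: against every strategy of Player~1, Player~2 can obtain $\bar g(t,N)\le1/2$ for some $t\le t^*$. Applying Theorem~\ref{thm:deadline} to a large multiple of $N$ shows that $t_M(N)$ is always finite. For $M\ge7$ and all sufficiently large $N$,
\[
 F_{\omega^{M-6}}(N)<t_M(N)\le F_{\omega^{M+5}}(N).
\]
The inequality $t_M(N)\le t^*$ says that an explicit finite matrix game has value at most $1/2$; in that game Player~2 chooses both a pure strategy and the stage $t$. So it is a primitive recursive relation. The provably total recursive functions of the fragments $I\Sigma_1$ and $I\Sigma_2$ of Peano arithmetic are the primitive recursive and the multiply recursive functions, respectively \cite{FW98}. Hence $I\Sigma_1$ does not prove that $t_7(N)$ is finite for all $N$, and $I\Sigma_2$ does not prove that $t_M(N)$ is finite for all $M$ and $N$.
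\end{remark}

We end with two questions. For games with $d\ge9$ states, the worst deadline lies between $F_{\omega^{d-8}}$ and $F_{\omega^{d+3}}$. The first question is to find the exact exponent, and in particular the least number of lives for which $t_M$ has no primitive recursive bound.

The second question concerns a fixed game. As $\Phi$ grows from the constant $1$ to $F_{\omega^{d+3}}$, the guarantee $V^\Phi(s)$ decreases from $v(s)$ to $\Vs(s)$. In the Big Match the decrease is complete once $\Phi$ is superexponential, whereas in $\Gamma_7$ it has not begun at $\Phi=F_\omega$. At which rates of growth can $V^\Phi(s)$ decrease, and can these rates be computed from the data of the game?

\end{document}
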